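# Approximating Mixed-Integer Polynomial Programs to Within a Fraction of Their Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a polynomial of degree $d$ over the mixed-integer points of a rational polytope, with $p$ integer variables and any number of continuous variables. We assume that the objective becomes convex once the integer variables and $k$ given linear forms are fixed. We give an algorithm with error at most $\epsilon\delta+\eta$, where $\delta$ is the largest amount by which the objective at a feasible midpoint exceeds its values at both feasible endpoints. For fixed $p$ and $k$, the running time is polynomial in the input size, $d$, $1/\epsilon$, and $\log(1/\eta)$. Since $\delta$ is at most the range of the objective, this extends to the whole class the approximation schemes known for quadratic objectives and for fixed dimension. Since $\delta$ vanishes for quasiconvex objectives, the same algorithm solves pure integer problems with such objectives exactly.

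Key words: mixed-integer polynomial programming; approximation algorithms; midpoint convexity

## 1 Introduction

A Mixed-Integer Polynomial Programming (MIPP) problem asks for the minimum of a polynomial over those points of a polyhedron whose first $p$ coordinates are integers:

$$
\begin{aligned}
\text{minimize}\quad & g(x)\\
\text{subject to}\quad & Wx\ge w\\
& x\in\mathbb Z^p\times\mathbb R^{n-p}.
\end{aligned}\tag{1}
$$

The data is rational, and $g$ has degree at most $d\geq 1$ and is given by its list of monomials. The polyhedron $P:=\{x:Wx\ge w\}$ is bounded unless we say otherwise. We say that a matrix $A\in\mathbb Q^{k\times n}$ *convexifies* (1) if $g$ is convex on each slice

$$P(a,b):=\{x\in P:(x_1,\dots,x_p)=a,\ Ax=b\},\qquad a\in\mathbb Z^p,\ b\in\mathbb R^k.$$

One can always take $k=n-p$. For a quadratic objective, one can take $k$ to be the number of negative eigenvalues. MIPP is $\mathcal{NP}$-hard already for $p=0$, $k=1$, $d=2$ [24], and for $p=n=2$, $d=4$ [21, 6].

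For problems with few integer variables there are two classical kinds of algorithms. The first kind descends from Lenstra's theorem [20] and solves convex or quasiconvex problems exactly. The second kind accepts nonconvex objectives, and makes an error of $\epsilon$ times the range of the objective. This error can be very large even for a nearly convex problem, because the convex part of the objective contributes to the range. We give one algorithm that provides both kinds of guarantee and interpolates between them. Neither the dimension nor the degree is fixed.

### 1.1 Our contribution

Let $\mathcal F$ be the feasible set of (1), let $g^*$ and $g_{\max}$ be the minimum and maximum of $g$ on $\mathcal F$, and let $h:=g-g^*$. For $\alpha\ge1$, define the *nonconvexity* of the problem by

$$
\delta_\alpha:=\sup\Big\{h\Big(\frac{x+x'}2\Big)-\alpha\max\{h(x),h(x')\}\ :\ x,\ x',\ \frac{x+x'}{2}\in\mathcal F\Big\}.\tag{2}
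$$

Only feasible points enter this definition, and

$$0\le\delta_\alpha\le\delta_1\le g_{\max}-g^*.$$

The number $\delta_1$ is the $\delta$ of the abstract. If $g$ is the sum of a quasiconvex function and a function whose values on $\mathcal F$ lie in an interval of length $D$, then $\delta_1\le D$, however large the first summand is.

A value $\alpha>1$ disregards ridges that are low compared with the heights of the two points they separate. For example, suppose that $\nabla^2g\succeq-\lambda I$ on $P$, and that $h(x)\ge\mu\|x-x^*\|^2$ on $\mathcal F$ for an optimum $x^*$ and some $\lambda,\mu>0$. The value at a midpoint exceeds the average of the values at the endpoints by at most $\lambda\|x-x'\|^2/8$. Hence $\delta_\alpha=0$ for $\alpha=1+\lambda/(2\mu)$.

We set $r:=p+k$, and we may assume $r\ge1$. We denote by $\varphi$ the sum of $d$ and the size of the whole input, including the numerical parameters. Logarithms are in base two, and "poly" denotes a polynomial whose degree is an absolute constant.

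**Theorem 1.** *There is an algorithm that, given a MIPP problem* (1) *over a polytope, a matrix $A\in\mathbb Q^{k\times n}$ that convexifies it, and rationals $\alpha\ge1$, $\epsilon\in(0,1]$, $\eta>0$, either reports infeasibility or finds a feasible point $x^\diamond$ with*

$$g(x^\diamond)-g^*\le\epsilon\,\delta_\alpha+\eta.$$

*Its running time is*

$$2^{\operatorname{poly}(r)}\,(2rd)^{O(r\log 2\alpha)}\,\epsilon^{-2r}\operatorname{poly}(\varphi).$$

*If $p=n$ and $k=0$, then $\eta=0$ is allowed.*

For fixed $r$ and $\alpha$, the time is polynomial in $d$ and $1/\epsilon$. For fixed $r$ and $d$, it is polynomial in $\alpha$ and $1/\epsilon$. The tolerance $\eta$ enters only through its size, and it is needed because optimal solutions can be irrational. The algorithm neither knows nor computes $\delta_\alpha$.

Following [22, 27, 8], we call a feasible point $x^\diamond$ an *$\epsilon$-approximate solution* if $g(x^\diamond)-g^*\le\epsilon(g_{\max}-g^*)$.

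**Corollary 1.** *Under the assumptions of Theorem 1, an $\epsilon$-approximate solution can be found in time $2^{\operatorname{poly}(r)}d^{O(r)}\epsilon^{-2r}\operatorname{poly}(\varphi)$.*

*If $g$ is quadratic and bounded below on $\mathcal F$, this statement and Theorem 1 also hold for unbounded $P$. In that case $A$ need not be given, and $k$ is the number of negative eigenvalues of the Hessian with respect to the continuous variables.*

The theorem also gives exact solutions and multiplicative guarantees.

**Corollary 2.** *Let $P$ be a polytope, let $p=n$, and let $g$ have integer coefficients. Given rationals $\alpha\ge 1$ and $D\ge\delta_\alpha$, an optimal solution can be found in time $2^{\operatorname{poly}(n)}(2nd)^{O(n\log2\alpha)}(D+1)^{2n}\operatorname{poly}(\varphi)$.*

**Corollary 3.** *Under the assumptions of Theorem 1, suppose that $0\le\psi\le g\le\alpha\psi$ on $\mathcal F$ for some quasiconvex function $\psi$, which need not be known. Then a feasible point of value at most $(1+\epsilon)g^*+\eta$ can be found within the time bound of Theorem 1.*

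As an illustration of the role of $\alpha$, Section 3.2 derives in a few lines that polynomials of degree at most three can be minimized exactly over the integer points of a polytope in fixed dimension.

The algorithm grows out of Del Pia's parity argument [8]. There, the feasible points are split by parity so that midpoints are feasible, and one midpoint gives a lower bound on the range of the objective. We split the points modulo a larger integer, and we use iterated midpoints to obtain an *upper* bound on the objective over the convex hull of good points. By Markov's inequality, a mesh then contains a much better point close to the optimum, unless the points already found are good enough. This lets us confine the optimum to a thin slab and repeat.

The dependence on $p$, $k$, and $\epsilon$ has the expected form. Already for concave quadratic objectives, $\epsilon$-approximate solutions cannot be found in time polynomial in $p$, in $k$, or in $\log(1/\epsilon)$, unless $\mathcal P=\mathcal{NP}$ [27, 8]. Section 3.3 shows that time polynomial in $\log\alpha$ is excluded as well. We do not claim that the exponent $2r$ is optimal. For $\epsilon$-approximate solutions of concave quadratic problems, the algorithm of [8] has the better exponent $k/2$.

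### 1.2 Related algorithms

Vavasis gave approximation schemes for continuous quadratic problems with a fixed number of negative eigenvalues [27, 26]. With a fixed number of integer variables, Del Pia treated concave objectives of fixed rank [8], then all quadratic objectives of fixed rank [9], and recently all quadratic objectives with a fixed number of negative eigenvalues [11]. De Loera, Hemmecke, Köppe, and Weismantel [7] treated polynomials of any degree in fixed dimension, and Hildebrand [17] gave a short proof for the pure integer case. All these schemes measure the error against the range. Corollary 1 covers all these classes, with a running time whose exponent in the input size is an absolute constant. Theorem 1 replaces the range by $\delta_\alpha$, up to the tolerance $\eta$.

Exact algorithms are known for convex and quasiconvex polynomial integer problems in fixed dimension [19, 16, 18], and for convex mixed-integer quadratic problems with fixed $p$ [10]. They allow unbounded regions, and the first three allow nonlinear constraints. Corollary 2 is restricted to polytopes, but it needs only a midpoint condition on the feasible points, and it tolerates violations of that condition. Exact algorithms for integer quadratic programming in fixed dimension were found by Ari and Hildebrand [1] and independently by Wei (see [29]).

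Several of our tools have precedents. Cuts obtained from function values go back to Nemirovsky and Yudin [22], and were used on lattices in [28]. Oertel, Wagner, and Weismantel [23] reduced convex integer minimization to Mixed-Integer Linear Programming (MILP). Residue classes with moduli larger than two appear in [5]. Bounding a polynomial by its values on a mesh is classical [14]. The simplices of Section 2.3 are those of Lenstra's rounding procedure [20], also known as barycentric spanners [2].

## 2 Description of the algorithm

We first reduce Theorem 1 to a statement about two oracles, which holds for arbitrary compact convex sets. The rest of the section proves that statement.

### 2.1 Discretization

Consider a problem of the form

$$
\begin{aligned}
\text{minimize}\quad & g(y,z)\\
\text{subject to}\quad & (y,z)\in K\\
& y\in\mathbb Z^r,
\end{aligned}\tag{3}
$$

where $g$ is a polynomial of degree at most $d$, the set $K\subseteq\mathbb R^r\times\mathbb R^q$ is compact and convex, and $\|y\|_\infty\le B$ on $K$ for some $B\ge1$. We define $\mathcal F$, $g^*$, $h$, and $\delta_\alpha$ as before. Let $Y$ be the projection of $\mathcal F$ onto the $y$ variables. We access (3) through two oracles.

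**(L)** Given a rational polyhedron $Q\subseteq\mathbb R^r$, an integer $N\geq 1$, and vectors $v\in\mathbb Z^r$ and $c\in\mathbb Q^r$, maximize $c^\top y$ over $Y\cap Q\cap(v+N\mathbb Z^r)$, or report that this set is empty.

**(C)** Given $y\in\mathbb Z^r$, report that $y\notin Y$, or return a point $(y,z)\in K$ and its value, with
$$g(y,z)\le\min\{g(y,z'):(y,z')\in K\}+\eta/2.$$

**Theorem 2.** *Let $\alpha\ge1$, $\epsilon\in(0,1]$, and $\eta\ge0$. With $(2rd)^{O(r\log2\alpha)}\epsilon^{-2r}\log^2(2B)$ calls to* (L) *and* (C), *one can detect that* (3) *is infeasible or find a feasible point with $h\le\epsilon\delta_\alpha+\eta$.*

Section 2.5 also bounds the size of the calls and the work between them.

*Proof of Theorem 1 from Theorem 2.* For a small rational $\gamma>0$, write $y=(y',y'')\in\mathbb R^p\times\mathbb R^k$ and let

$$K:=\{(y,x):x\in P,\ y'=(x_1,\dots,x_p),\ \|Ax-\gamma y''\|_\infty\le\gamma\},$$

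with objective $g(x)$. The map $(y,x)\mapsto x$ sends the feasible set of (3) onto that of (1), and it preserves midpoints and objective values. Hence the optimal value is unchanged and $\delta_\alpha$ does not increase.

Oracle (L) is a MILP problem with $r$ integer variables. It is solved in time $2^{\operatorname{poly}(r)}$ times a polynomial in its size [20].

To implement (C), use linear programming to find $\bar x$ with $(y,\bar x)\in K$, or to conclude that $y\notin Y$. Then minimize the convex function $g$ over the polytope $P(y',A\bar x)$ with additive error $\eta/4$. The ellipsoid method, run in the affine hull of this polytope, returns such a feasible rational point in polynomial time [15].

It remains to choose $\gamma$. Let $x^\circ$ minimize $g$ over $\{x:(y,x)\in K\}$. The nonempty polytopes $P(y',Ax^\circ)$ and $P(y',A\bar x)$ have the same constraint matrix, and their right-hand sides differ by at most $2\gamma$ in each entry. By [25, Theorem 10.5], the second polytope contains a point within $\ell_\infty$-distance $2n\beta\gamma$ of $x^\circ$. Here $\beta$ bounds the absolute values of the entries of the inverses of the nonsingular submatrices of the constraint matrix.

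Both $\beta$ and the Lipschitz constant of $g$ on $P$ are at most $2^{\operatorname{poly}(\varphi)}$. We can therefore choose $\gamma$ of size $\operatorname{poly}(\varphi)$ so that passing to $P(y',A\bar x)$ costs at most $\eta/4$. Then $\log B\le\operatorname{poly}(\varphi)$, and the time bound follows from Section 2.5. If $p=n$ and $k=0$, oracle (C) is a membership test and an evaluation, so $\eta=0$ is allowed. $\square$

### 2.2 From midpoints to convex hulls

We now consider problem (3) and write $\delta:=\delta_\alpha$. Let $M=2^L$ be the smallest power of two with $M\ge4(r+2)d^2$, and define

$$
\Gamma:=12r(r+1),\qquad m:=\Big\lceil\frac{8(r+1)\Gamma^2Ld^2\alpha^L}{\epsilon}\Big\rceil,\qquad\theta:=\frac{(r+1)\Gamma}{m},\qquad N:=mM.
$$

These choices give

$$4\theta\Gamma\le1,\qquad 4d^2\theta\alpha^L\le\frac{\epsilon}{2L}.\tag{4}$$

Markov's inequality states that a univariate polynomial $f$ of degree at most $d$ satisfies $\max|f'|\le2d^2\max|f|$ on $[0,1]$ (see [3]). Therefore, if $|h|\le U$ on the segment joining $\xi$ and $\zeta$, then

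$$\big|h\big((1-\vartheta)\xi+\vartheta\zeta\big)-h(\xi)\big|\le2d^2\vartheta U\qquad\text{for all }\vartheta\in[0,1].\tag{5}$$

We call two feasible points *congruent* if their $y$ components are equal modulo $M$. The first claim bounds $h$ on a whole polytope, including its infeasible points, although (2) involves feasible points only.

**Claim 1.** *Let $X$ be a set of at most $r+2$ pairwise congruent feasible points, all with $h\le t$. Then $|h|\le2\alpha^L(t+L\delta)$ on $\operatorname{conv}X$.*

*Proof of claim.* For $i\le L$, the average of $2^i$ points of $X$, with repetitions allowed, is feasible. Indeed, it lies in $K$, and its $y$ component is integral because $2^i$ divides $M$. For $i\ge1$, such an average is the midpoint of two averages of $2^{i-1}$ points. By (2) and induction, its $h$ value is at most $\alpha^i(t+i\delta)$. Since $h\ge0$ on $\mathcal F$, every average $\xi'$ of $M$ points of $X$ satisfies

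$$|h(\xi')|\le\alpha^L(t+L\delta).$$

Let $U$ be the maximum of $|h|$ on $\operatorname{conv}X$, attained at the convex combination $\xi=\sum_{x\in X}\lambda_xx$. Set $\vartheta:=(r+2)/M$. We have

$$\sum_{x\in X}\lceil(1-\vartheta)M\lambda_x\rceil\le(1-\vartheta)M+r+2=M.$$

So there are integers $n_x\ge(1-\vartheta)M\lambda_x$ with sum $M$. The average $\xi':=\sum_xn_xx/M$ then equals $(1-\vartheta)\xi+\vartheta\zeta$ for some $\zeta\in\operatorname{conv}X$. By (5) and $2d^2\vartheta\le1/2$,

$$U\le|h(\xi')|+U/2\le\alpha^L(t+L\delta)+U/2.\qquad\diamond$$

**Claim 2.** *Let $x^*$ be optimal. Let $x^0,\dots,x^s$, with $s\le r$, be feasible points congruent to $x^*$, all with $h\le t$. Then for every $\zeta\in\operatorname{conv}\{x^0,\dots,x^s\}$,*

$$h\big((1-\theta)x^*+\theta\zeta\big)\le\frac t2+\frac{\epsilon\delta}2.$$

*Proof of claim.* We have $h(x^*)=0\le t$. Apply Claim 1 to $\{x^*,x^0,\dots,x^s\}$, and then (5) with $\xi=x^*$. The left-hand side is at most $4d^2\theta\alpha^L(t+L\delta)$. By (4), this is at most $\epsilon t/(2L)+\epsilon\delta/2$. $\diamond$

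### 2.3 Decomposition

We partition $Y$ into the $N^r$ classes

$$Y^v:=Y\cap(v+N\mathbb Z^r),\qquad v\in\{0,\dots,N-1\}^r.$$

Each class is processed separately, as described in Section 2.4. The algorithm outputs the best point that (C) ever returns, and reports infeasibility if all classes are empty. The processing of a class uses two subroutines.

A *frame* of a finite nonempty set $S$ is a list of affinely independent points $y^0,\dots,y^s\in S$ that span the affine hull of $S$, and whose barycentric coordinate functions $\lambda_0,\dots,\lambda_s$ satisfy $|\lambda_i|\le2$ on $S$.

Let $\operatorname{vol}(y^0,\dots,y^s)$ be the square root of the Gram determinant of $y^1-y^0,\dots,y^s-y^0$. For affinely independent integer points in $[-B,B]^r$,

$$1\le\operatorname{vol}(y^0,\dots,y^s)\le(2B\sqrt r)^s.\tag{6}$$

Replacing $y^i$ by a point $y$ of the affine hull multiplies this volume by $|\lambda_i(y)|$.

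**Claim 3.** *A frame of a nonempty set $S\subseteq\mathbb Z^r\cap[-B,B]^r$ can be found by maximizing $O(r^2\log(2rB))$ linear functions over $S$, each of size polynomial in $r$ and $\log 2B$.*

*Proof of claim.* Start with any point of $S$. Maximize and minimize over $S$ each of at most $r$ linear forms that define the affine hull of the current list. This either finds a point outside that hull, which we append, or shows that the list spans the affine hull of $S$.

Next, maximize and minimize each $\lambda_i$ over $S$. If some $y\in S$ has $|\lambda_i(y)|>2$, replace $y^i$ by $y$ and repeat. Each replacement more than doubles the volume, so by (6) there are $O(r\log(2rB))$ replacements. Every linear function used is obtained by linear algebra from at most $r+1$ points of $S$. $\diamond$

The second subroutine shows that a set of mesh points either spans a thick simplex or lies in a thin slab. For $1\le s\le r$, let

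$$G_s:=\tfrac1m\mathbb Z^s\cap[-2,2]^s.$$

**Claim 4.** *Given a nonempty set $T\subseteq G_s$, in time $|T|\operatorname{poly}(r,\log m)$ we can find one of the following:*

(a) *points $\sigma^0,\dots,\sigma^s\in T$ whose convex hull contains an axis-parallel cube of side $1/((r+1)\Gamma)$;*

(b) *a rational affine function $\ell:\mathbb R^s\to\mathbb R$, of size $\operatorname{poly}(r,\log m)$, with $\|\nabla\ell\|_1=\Gamma$ and $|\ell|\le2$ on $T$.*

*Proof of claim.* Compute a frame of $T$ by applying Claim 3 to $mT$, with linear optimization done by scanning. If $T$ is not full-dimensional, a suitably scaled affine function that vanishes on $T$ gives (b).

Otherwise, let $\sigma^0,\dots,\sigma^s$ be the frame, with barycentric coordinates $\lambda_i$. If $\|\nabla\lambda_i\|_1>\Gamma$ for some $i$, then $\ell:=\Gamma\lambda_i/\|\nabla\lambda_i\|_1$ gives (b). If not, every $\lambda_i$ is nonnegative within $\ell_\infty$-distance $1/((s+1)\Gamma)$ of the centroid of the frame. This gives (a). $\diamond$

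### 2.4 Approximation in one class

Fix $v$. We maintain a polyhedron $Q$, initially $\mathbb R^r$, and the set of *candidates* $S:=Y^v\cap Q$. Oracle (L) optimizes over $S$. While $S$ is nonempty, we repeat the following iteration.

**Step 1.** Compute a frame $y^0,\dots,y^s$ of $S$. If $s=0$, call (C) on $y^0$ and stop. Otherwise define

$$\Phi(u):=y^0+\sum_{j=1}^su_j(y^j-y^0),\qquad u\in\mathbb R^s,$$

and compute a rational affine left inverse $\Psi:\mathbb R^r\to\mathbb R^s$ of $\Phi$. By the definition of a frame, $\Psi(S)\subseteq[-2,2]^s$.

**Step 2.** Call (C) on $\Phi(u)$ for every $u\in G_s$. These calls are valid: the differences $y^j-y^0$ are divisible by $N=mM$, and so

$$\Phi(G_s)\subseteq v+M\mathbb Z^r.\tag{7}$$

When $\Phi(u)\in Y$, denote the returned point by $x(u)$. List these mesh points as $u^1,\dots,u^R$ in order of nondecreasing $g(x(u))$, and let $T_j:=\{u^1,\dots,u^j\}$.

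**Step 3.** Find an index $J\ge2$ such that the procedure of Claim 4 returns (b) for $T_{J-1}$ and (a) for $T_J$. Let $\ell$ be the function returned for $T_{J-1}$.

**Step 4.** Add the inequalities $-3\le\ell(\Psi(y))\le3$ to $Q$.

Step 3 can be carried out by binary search. The procedure returns (b) for the single point $T_1$. The set $T_R$ contains the origin and the unit vectors $e_1,\dots,e_s$, since these correspond to the frame. An affine function with $|\ell|\le2$ on $T_R$ therefore has $\|\nabla\ell\|_1\le4s<\Gamma$, so the procedure returns (a) for $T_R$.

The next claim is the center of the analysis. The cut in Step 4 may remove an optimal solution, but only if a sufficiently good point has already been found.

**Claim 5.** *Let $x^*=(y^*,z^*)$ be optimal, and suppose that $y^*$ is a candidate at the start of an iteration with $s\ge1$. Then $y^*$ is still a candidate after the iteration, or $h(x(u^J))\le\epsilon\delta+\eta$.*

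*Proof of claim.* Let $t:=h(x(u^J))$ and $u^*:=\Psi(y^*)$. Let $\sigma^0,\dots,\sigma^s$ be the points returned for $T_J$. The feasible points $x(\sigma^i)$ have $h\le t$, and by (7) they are congruent to $x^*$.

The set $(1-\theta)u^*+\theta\operatorname{conv}\{\sigma^0,\dots,\sigma^s\}$ lies in $[-2,2]^s$. It contains an axis-parallel cube of side $\theta/((r+1)\Gamma)=1/m$, and hence a mesh point

$$u'=(1-\theta)u^*+\theta\sum_i\mu_i\sigma^i\in G_s,\qquad\mu_i\ge0,\quad\sum_i\mu_i=1.$$

The point $(1-\theta)x^*+\theta\sum_i\mu_i\,x(\sigma^i)$ lies in $K$, and its $y$ component is the integer vector $\Phi(u')$. Thus $u'$ appears in the list of Step 2. By Claim 2 and the guarantee of (C),

$$h(x(u'))\le\frac t2+\frac{\epsilon\delta}2+\frac\eta2.\tag{8}$$

If $h(x(u'))\ge t$, then (8) gives $t\le\epsilon\delta+\eta$, which is the second alternative.

Otherwise $u'$ precedes $u^J$ in the list, so $u'\in T_{J-1}$ and $|\ell(u')|\le2$. Since $\|u'-u^*\|_\infty\le4\theta$, we obtain from (4) that

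$$|\ell(u^*)|\le2+4\theta\Gamma\le3.$$

Hence $y^*$ satisfies the new inequalities. $\diamond$

The number of iterations is bounded regardless of the objective.

**Claim 6.** *Each class is processed in $O(r^2\log(2rB))$ iterations.*

*Proof of claim.* For a set $S$ of affine dimension $s\ge1$, let $V(S)$ be the largest volume of $s+1$ of its points. Let $S$ and $S'\subseteq S$ be the candidates before and after an iteration. We show that $V(S')\le V(S)/2$ whenever $S'$ still has dimension $s$. The claim then follows from (6), since the dimension drops at most $r$ times.

Some entry of $\nabla\ell$ has absolute value at least $\Gamma/s$. Hence $|\ell|\ge\Gamma/(2s)$ at one of $0,e_1,\dots,e_s$. In other words, some point $\bar y$ of the frame of $S$ has $|\ell(\Psi(\bar y))|\ge\Gamma/(2s)$.

Let $\hat y^0,\dots,\hat y^s\in S'$ attain $V(S')$, and write $\bar y=\sum_i\lambda_i\hat y^i$ with $\sum_i\lambda_i=1$. Since $|\ell(\Psi(\hat y^i))|\le3$, we get $3\sum_i|\lambda_i|\ge\Gamma/(2s)$. So for some $i$,

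$$|\lambda_i|\ge\frac{\Gamma}{6s(s+1)}\ge2.$$

Replacing $\hat y^i$ by $\bar y$ yields points of $S$ with volume at least $2V(S')$. $\diamond$

We can now prove that the algorithm is correct. Let $x^*=(y^*,z^*)$ be optimal, and consider the class that contains $y^*$. If $y^*$ ever ceases to be a candidate, then by Claim 5 a point with $h\le\epsilon\delta+\eta$ has been found. Otherwise, by Claim 6, the processing ends in Step 1 with $S=\{y^*\}$, and (C) returns a point with $h\le\eta/2$.

### 2.5 Running time

We have $M<8(r+2)d^2$ and $\alpha^L=M^{\log\alpha}$. Thus $m$ and $N$ are at most $(2rd)^{O(\log2\alpha)}/\epsilon$.

There are $N^r$ classes, each with $O(r^2\log(2rB))$ iterations. An iteration makes $O(r^2\log(2rB))$ calls to (L) and at most $(4m+1)^r$ calls to (C). The total number of calls is therefore

$$(2rd)^{O(r\log2\alpha)}\,\epsilon^{-2r}\log^2(2B).$$

The numbers do not grow from one iteration to the next. The maps $\Phi$ and $\Psi$ are computed from integer points of $[-B,B]^r$, and $\ell$ is computed from points of $G_s$. Hence every call has size $\operatorname{poly}(r,\log 2B,\log N)$.

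The remaining work in an iteration consists of linear algebra, sorting, and $O(r\log m)$ uses of Claim 4. It takes time $(4m+1)^r$ times a polynomial in $r$, $\log 2B$, $\log N$, and the size of the oracle answers. This completes the proofs of Theorems 2 and 1.

## 3 Consequences and limits

### 3.1 Proofs of the corollaries

*Proof of Corollary 1.* We first show that $g_{\max}-g^*$ is either zero or at least $2^{-\pi}$, for an explicit $\pi=\operatorname{poly}(\varphi)$. The set $\mathcal F$ is a union of polytopes, one for each value of the integer variables, and their vertices have polynomial size. Let $X$ be the set of all averages of $d$ vertices of one such polytope, with repetitions allowed.

A polynomial of degree at most $d$ is determined on a simplex by its values at the averages of $d$ vertices. So if $g$ is not constant on $\mathcal F$, it takes two different values on $X$. These values are rationals of size $\operatorname{poly}(\varphi)$, which gives the bound.

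Now apply Theorem 1 with $\alpha=1$, with $\epsilon/2$ in place of $\epsilon$, and with $\eta=2^{-\pi}\epsilon/2$. Since $\delta_1\le g_{\max}-g^*$, the output is $\epsilon$-approximate.

A feasible quadratic problem that is bounded below has an optimal solution of polynomial size [12]. Intersecting $P$ with a suitable box therefore preserves $g^*$, and increases neither $g_{\max}$ nor $\delta_\alpha$. Symmetric Gaussian elimination, which runs in polynomial time (see [9]), writes the quadratic form in the continuous variables as a weighted sum of squares of rational linear forms, with exactly $k$ negative weights. The corresponding $k$ forms convexify the problem. $\square$

*Proof of Corollary 2.* Apply Theorem 1 with $k=0$, $\eta=0$, and $\epsilon=1/(D+1)$. The error is a nonnegative integer smaller than one. $\square$

*Proof of Corollary 3.* For feasible $x,x'$ with a feasible midpoint,

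$$g\Big(\frac{x+x'}2\Big)\le\alpha\max\{\psi(x),\psi(x')\}\le\alpha\max\{g(x),g(x')\}.$$

Substituting $g=h+g^*$ gives $\delta_\alpha\le(\alpha-1)g^*$. Apply Theorem 1 with $\epsilon/\alpha$ in place of $\epsilon$. The extra factor $\alpha^{2r}$ is absorbed in $(2rd)^{O(r\log2\alpha)}$. $\square$

### 3.2 An example with $\alpha>1$

Let $p=n$ be fixed, let $P$ be a polytope, and let $d\le3$. We show that Theorem 1 finds an optimal solution in polynomial time. For $d=2$ this is the bounded case of the theorem of Ari and Hildebrand [1] and of Wei. The cells below go back to Cook, Hartmann, Kannan, and McDiarmid [4], and reflections within such cells are used in [1, 17].

Scale $W$ and $w$ to be integral. On $\mathcal F$, each slack $s_i(x):=(Wx-w)_i$ is an integer in $[0,2^b]$, for some $b=\operatorname{poly}(\varphi)$. Consider the arrangement of the hyperplanes $s_i=0,1,2,4,\dots,2^b$. It has polynomially many faces, which can be listed in polynomial time [13]. On the closure of every face contained in $P$, run Theorem 1 with $\alpha=4/3$, $\epsilon=1$, and $\eta=0$. Return the best point found.

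Let $C$ be the closure of the face whose relative interior contains a given optimal solution. On $C$, each slack is identically zero or stays in one interval $[2^j,2^{j+1}]$.

Let $x$ and $x\pm u$ be integer points of $C$. Then

$$s_i(x\pm2u)=\tfrac12\big(3s_i(x\pm u)-s_i(x\mp u)\big)\ge0.$$

Hence $x\pm2u\in\mathcal F$, and so $h(x\pm2u)\ge0$. The fourth difference of a polynomial of degree at most three vanishes, which gives

$$6h(x)=4h(x+u)+4h(x-u)-h(x+2u)-h(x-2u)\le8\max\{h(x+u),h(x-u)\}.$$

Thus the problem restricted to $C$ has optimal value $g^*$ and $\delta_{4/3}=0$, and it is solved exactly.

### 3.3 The dependence on $\alpha$ and $\epsilon$

Minimizing a quartic with integer coefficients over the integer points of a rectangle is $\mathcal{NP}$-hard [21, 6]. After scaling the objective and adding a linear tie-breaking term, we may assume that the optimum is unique. Any two distinct feasible points then have $\max\{h(x),h(x')\}\ge1$. Hence $\delta_\alpha=0$ as soon as $\alpha\ge g_{\max}-g^*$, and such an $\alpha$ can be chosen of polynomial size. The running time in Theorem 1 therefore cannot be polynomial in $\log\alpha$, even for $n=2$ and $d=4$, unless $\mathcal P=\mathcal{NP}$.

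In the oracle setting of Theorem 2, the exponent of $1/\epsilon$ must grow linearly with $r$. Let $B$ be a positive integer, and choose $y^\circ\in\{0,\dots,B\}^r$. Let $K$ be the convex hull of $(y^\circ,\|y^\circ\|^2-1)$ and of the points $(y,\|y\|^2)$ for all other $y\in\{0,\dots,B\}^r$. Take $g(y,z)=z-\|y\|^2$ and $\eta=0$.

The tangent planes of the paraboloid $z=\|y\|^2$ show that the minimum of $g$ above $y^\circ$ is $-1$, and that above every other integer $y$ it is $0$. Moreover $\delta_1\le rB^2/4$. For $\epsilon<4/(rB^2)$, the output must therefore lie above $y^\circ$.

Oracle (L) reveals nothing about $y^\circ$, and a call to (C) excludes only one possibility. So a deterministic algorithm needs $(B+1)^r-1$ calls in the worst case, which is of order $\epsilon^{-r/2}$ for fixed $r$. We leave open the best exponent between $r/2$ and $2r$.
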